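# The Price of Polynomial Time in Semi-Supervised Data-Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Health studies often supplement $n$ labeled complete records with unlabeled records and with labeled samples that miss blocks of covariates. The efficiency bound for such data is known, but its formula is not an algorithm. We determine how close polynomial-time estimators can come to it. We assume a categorical response, missingness completely at random, and an accurate imputation model whose conditional laws are all easy to sample. The answer is an explicit function $G$ of the sample sizes, the number of classes and a lower bound on the class probabilities. We construct an unbiased estimator whose variance is within a factor $O(G)$ of the bound, and within $1+\varepsilon$ when $G$ is bounded. In the worst case the factor $G$ cannot be improved by a power of $n$, provided one-way functions exist and the incomplete samples are non-nested and of size at most $n^{2-c}$. Take a binary response with unrestricted class probabilities and two incomplete samples of size $N$. The factor is then bounded when the unlabeled sample has size of order $n$ or at least $N$, and it peaks at $\sqrt{N/n}$ when that size is $\sqrt{nN}$.

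## 1 Introduction

Electronic health records seldom form one complete table. Li, Yang, Wei and Liu [1] consider a labeled complete sample ($\mathcal{LC}$), a labeled sample with missing covariates ($\mathcal{LM}$) and an unlabeled complete sample ($\mathcal{UC}$). They observe that unlabeled data, which cannot improve a correctly specified logistic regression on their own, become useful once $\mathcal{LM}$ has been used. Their double projection estimator integrates out the missing covariates by Monte Carlo and then integrates out the label. They leave more complex missing structures open.

Suppose that imputation is no obstacle, so that any variables can be drawn given any others. Can the efficiency bound then be reached in polynomial time? If not, how much is lost? We answer both questions, up to a factor $n^\varepsilon$, for any fixed number of non-nested $\mathcal{LM}$ samples. The interaction between unlabeled and incomplete data noticed in [1] governs the answer.

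### 1.1 Literature Review

The efficient influence function is obtained by inverting a weighted sum of conditional expectation operators [2]; see [3] for two known marginals and [4] for general data fusion. Berrett [5] attains the bound for arbitrary patterns by iterated kernel regression, with a fixed smooth law and fixed sample size ratios. Huang et al. [6] treat sources that each observe one block. The successor [7] of [1] allows several $\mathcal{LM}$ samples and distributional shift, and is efficient when its class of control functions is rich enough. Xu et al. [8] describe the efficient estimator as generally intractable and derive a closed-form approximation that is exact in special cases. These works give no lower bound for general polynomial-time estimators. Computational barriers are known for data missing not at random [9] and for extracting the local information in a quantum experiment [10].

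We borrow several tools. Solving diagonally dominant systems by random walks is classical [11]; see [12] for its scope and limits. Our refinement step is preconditioned Richardson iteration. Writing a sequence of orthogonal gates as a linear system follows [13], and removing signs with an extra bit follows [14]. The reduction from three incomplete sources to two is inspired by the universality of two-commodity flows [15, 16] and of three-layer contingency tables [17]. The hard target is a Maiorana–McFarland function [18], analyzed with the Goldreich–Levin theorem [19] and a hashing argument in the style of [20].

### 1.2 Main Contribution

Let $\mathcal{UC}$ have $\rho_0n$ records, and let the $\mathcal{LM}$ samples have $\rho_1n\ge\dots\ge\rho_Kn$ records. Put $\rho_j=1$ for $j>K$. Let the response have $q$ classes, each with conditional probability at least $\omega\ge0$. Define

$$
\bar\rho=\min\Big(\rho_2,\frac{\rho_3}{\omega}\Big),\qquad
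G=\begin{cases}\rho_3+\min(\rho_0,\ \bar\rho/\rho_0),&q=2,\\ \rho_3+\min(\rho_0,\ \bar\rho),&q\ge3.\end{cases}\tag{1}
$$

Theorem 1 gives a polynomial-time estimator within $O(G)$ of the efficiency bound, and within $1+\varepsilon$ for bounded $G$. This covers a binary response with two incomplete samples and a larger unlabeled sample, although these three patterns are pairwise non-nested.

Theorem 2 gives a lower bound of $Gn^{-\varepsilon}$ for every polynomial-time estimator. It assumes one-way functions, non-nested sources and $\rho_2\le n^{1-c}$. The estimator may be biased and may know the imputation model completely.

## 2 Preliminaries

### 2.1 Data Structure

A record consists of covariate blocks $X=(X_1,\dots,X_p)$ and a response $Y\in\{0,\dots,q-1\}$. We observe independent samples from one law $P^*$:

- $\mathcal{LC}$: $n$ copies of $(X,Y)$;
- $\mathcal{UC}$: $\rho_0n$ copies of $O_0=X$;
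- $\mathcal{LM}_j$, for $1\le j\le K$: $\rho_jn$ copies of $O_j=(X^j,Y)$, where $X^j=(X_i)_{i\in\Gamma_j}$.

The numbers $p,q,K$ and the sets $\Gamma_j$ are fixed. Multiplicative constants $c,C>0$ depend only on $q$ and $K$. Everything else may vary with $n$. Each block is a bit string of length $n^{O(1)}$, and $1\le\rho_j\le n^{O(1)}$ for all $j\ge0$.

### 2.2 Problem Setup

We estimate $\theta=\mathbb E_{P^*}\psi(X,Y)$ for a known function with $|\psi|\le1$, such as a coordinate of a regression score. We are given an imputation model $P$. Unmarked expectations, norms and inner products refer to $P$. Write $\bar\psi=\psi-\mathbb E\psi$, and let $\sigma^2=\|\bar\psi\|^2$ be the LC-only variance. For a sequence $\delta\to0$, the risk of an estimator is

$$R(\hat\theta)=\sup\big\{n\,\mathbb E_{P^*}(\hat\theta-\theta)^2:\ P^*\ll P,\ |dP^*/dP-1|\le\delta\big\}.$$

Let $\Pi_j=\mathbb E[\,\cdot\mid O_j]$ and $\mathcal M=I+\sum_{j=0}^K\rho_j\Pi_j$. For control functions $\varphi_j(O_j)$, put

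$$\mathcal L(\psi,\varphi)=\Big\|\psi-\sum_{j=0}^K\varphi_j\Big\|^2+\sum_{j=0}^K\frac{\|\varphi_j\|^2}{\rho_j},\qquad V(\psi)=\min_\varphi\mathcal L(\psi,\varphi)=\langle\psi,\mathcal M^{-1}\psi\rangle.\tag{2}$$

Indeed, Cauchy–Schwarz gives $\langle h,\psi\rangle^2\le\langle h,\mathcal Mh\rangle\mathcal L(\psi,\varphi)$, with equality at $h=\mathcal M^{-1}\psi$ and $\varphi_j=\rho_j\Pi_jh$. The semiparametric efficiency bound at $P$ is $V=V(\bar\psi)$ [5, Theorem 1].

*Polynomial time* means a randomized Boolean circuit of size $n^{O(1)}$, which may depend on $P$ and $\psi$. Rounding and sampling errors of size $2^{-n}$ affect none of our estimates, and we ignore them. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$.

A function is *computable* if it is polynomially bounded and, for each fixed $k$, can be evaluated in polynomial time with mean squared error at most $n^{-k}$ at every point of the support.

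## 3 Estimation Procedure

### 3.1 Step 1: Augmented Estimation

Given control functions, we use

$$\hat\theta=\frac1n\sum_{\mathcal{LC}}\Big\{\psi-\sum_{j=0}^K\hat\varphi_j(O_j)\Big\}+\sum_{j=0}^K\frac1{\rho_jn}\sum_{\text{sample }j}\hat\varphi_j(O_j),\tag{3}$$

where $\hat\varphi_j$ is a Monte Carlo evaluation of $\varphi_j$, run afresh for each record. Problem (2) can have exponentially many unknowns, but (3) needs only their values at the observed records.

### 3.2 Step 2: Imputation Walks

Consider a least squares problem

$$\sum_e c_e\Big(\beta_e-\sum_{\nu\in e}z_\nu\Big)^2,\qquad c_e\ge0,\tag{4}$$

in which every term $e$ contains one or two unknowns. Suppose that a routine, given an unknown $\nu$, returns each term $e\ni\nu$ with probability $c_e/m_\nu$, for some $m_\nu>0$, and otherwise returns nothing.

The *walk* from $\nu$ calls this routine repeatedly. It stays in place when nothing is returned, moves to the other unknown of a term with two unknowns, and stops at a term with one. Its output is $\beta_{e_1}-\beta_{e_2}+\beta_{e_3}-\cdots$, where $e_1,e_2,\dots$ are the terms returned.

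### 3.3 Step 3: Surrogate Objectives

We replace $\mathcal L$ by one of three objectives that reduce to the form (4).

**Surrogate A.** Keep the two largest of the $K+1$ auxiliary samples, and set the other control functions to zero. The walk is then a Monte Carlo form of backfitting.

The other two surrogates use $\mathcal{UC}$, $\mathcal{LM}_1$ and $\mathcal{LM}_2$ together. Put $\tau=1/(1+\rho_0)$ and $r=\psi-\varphi_1-\varphi_2$. The best unlabeled control function is $\varphi_0=(1-\tau)\Pi_0r$. With this choice, and with $\rho_2$ replaced by some $\rho_2'\le\rho_2$, the objective becomes

$$\mathcal L'=(1-\tau)\|r-\Pi_0r\|^2+\tau\|r\|^2+\mathrm{pen},\qquad \mathrm{pen}=\frac{\|\varphi_1\|^2}{\rho_1}+\frac{\|\varphi_2\|^2}{\rho_2'}.\tag{5}$$

**Surrogate B**, for $q=2$. Take $\rho_2'=\min(\rho_2,\rho_0)$ and

$$\mathcal Q_B=(1-\tau)\|r-\Pi_0r\|^2+\tau\|\psi-\varphi_1\|^2+\mathrm{pen}.$$

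Each move of this walk is a random double projection. It picks a label, imputes the missing covariates, imputes the label again, and moves only if the label has changed.

**Surrogate C**, for $\rho_3/\omega<\rho_2$. Take $\rho_2'=\rho_2$. With $\mu_y=P(Y=y\mid X)$ and $\Delta_y=r(X,y)-r(X,0)$, let

$$\mathcal Q_C=\sum_{y\ge1}\mathbb E\big[\{\mu_y(1-\mu_y)+\tau\}\Delta_y^2\big]+\tau\,\mathbb E\,r(X,0)^2+\mathrm{pen}.$$

### 3.4 Pseudo Code of the Algorithm

- Choose the surrogate with the smallest bound in Appendix B. The choice depends only on $q$, $\omega$ and the sample sizes.
- For each record, evaluate the minimizer for the target $\bar\psi$ by averaging imputation walks.
- If $G$ is bounded, apply a fixed number of the refinement steps in Appendix C.
- Return (3).

## 4 Asymptotic Property

**Condition 1.** *Under $P$, the conditional law of a record given any subset of $X_1,\dots,X_p,Y$, including the empty one, can be sampled in polynomial time. The function $\psi$ can be evaluated exactly in polynomial time, and $\sigma^2\ge n^{-O(1)}$.*

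**Condition 2.** *$P(Y=y\mid X)\ge\omega$ for all $y$, where $\omega\in[0,1/(4q)]$ is a known multiple of $2^{-n}$.*

**Condition 3.** *There is a polynomial-time function $\Phi$ on $\{0,1\}^d$, with $d=d(n)\le n$, such that every polynomial-time algorithm finds a preimage of $\Phi(v)$, for uniform $v$, with negligible probability.*

**Remark.** *Condition 1 rules out the trivial obstacle of a conditional mean that is hard to compute. Condition 2 is empty when $\omega=0$, and then $\bar\rho=\rho_2$. Condition 3 is used only for lower bounds, and it forces $d\to\infty$. If one-way functions secure against polynomial-size circuits exist, it holds with $d=\lceil n^\varepsilon\rceil$ for every $\varepsilon\in(0,1)$. Under subexponential security it holds with $d=(\log n)^{O(1)}$.*

All proofs are in the Appendix.

**Lemma 1.** *Under Condition 1, if the $\varphi_j$ are computable, then (3) can be run in polynomial time so that it is unbiased under every law $P^*$ and $R(\hat\theta)\le(1+o(1))\mathcal L(\bar\psi,\varphi)$. Without a time limit, the risk $(1+\delta)V$ is attainable.*

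**Lemma 2.** *In (4), suppose that $\beta$ is computable and the routine runs in polynomial time. Suppose also that, from every unknown, the walk stops within two calls with probability at least $n^{-O(1)}$. Then the mean output of the walk is a computable minimizer of (4).*

**Lemma 3.** *Under Conditions 1–2 there are a linear map $\psi\mapsto\varphi[\psi]$, a self-adjoint operator $\mathcal N$ and a known number $\Lambda\le CG$ such that*

$$\mathcal L(\psi,\varphi[\psi])\le\langle\psi,\mathcal N\psi\rangle\le\Lambda V(\psi)\quad\text{for all }\psi\in L^2(P).$$

*Both maps send computable functions to computable functions.*

**Theorem 1.** *Under Conditions 1–2, for arbitrary sets $\Gamma_j$, there is a polynomial-time estimator that is unbiased under every law and satisfies $R(\hat\theta)\le CG\,V$ for all large $n$. If $G=O(1)$, then for each fixed $\varepsilon>0$ there is such an estimator with $R(\hat\theta)\le(1+\varepsilon)V$ for all large $n$.*

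The lower bound rests on an easy function that is a sum of three hard ones. Call a variable $H$ *invisible from* $O$ if $\mathbb E[Hg(O)]$ is negligible for every polynomial-time $g$ with $|g|\le1$. Circuits may be chosen separately for each $n$, so the bound is uniform over all circuits of a given polynomial size and over their mixtures.

**Lemma 4.** *Assume Condition 3, and put $D=2d$ and $\alpha=D^{-3}$. For large $n$ there are a random triple $U=(U_1,U_2,U_3)$, functions $B(U)\in\{0,\pm1\}$, $H(U)$ and $Z_k(U_k)$, and a number $\kappa\in[1/(d+1),1]$ with the following properties.*

*(a) The law of $U$ is an explicit mixture of $O(d)$ uniform laws on affine subspaces over $\mathbb F_2$. The function $B$ can be evaluated in polynomial time, and $\mathbb EB^2=\alpha$.*

*(b) $B=Z_1+Z_2+Z_3$ and $\mathbb EZ_k^2\le2$.*

*(c) $(B,H)$ has the same law as $(-B,-H)$. Also $|H|\le1$, $\mathbb E[HB]=\kappa\alpha$ and $\mathbb EH^2\le(1+1/D)\kappa\alpha$.*

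*(d) $H$ is invisible from each $U_k$.*

*If $\Phi$ is injective, then $\kappa=1$.*

**Theorem 2.** *Assume Condition 3. Suppose that none of $\Gamma_1,\dots,\Gamma_K$ contains another, that $G>2$, and that $n\delta^2/(d^5\rho_2)\to\infty$. Then there are $P$ and $\psi$ satisfying Conditions 1–2, with $\mathbb E[\psi\mid X]=0$, such that for every polynomial-time estimator and all large $n$,*

$$V\le\frac{Cd^4}{G}\,\sigma^2,\qquad R(\hat\theta)\ge\frac cd\,\sigma^2.$$

*In particular, $R(\hat\theta)\ge cd^{-5}G\,V$. If $q=2$ and $\Phi$ is injective, then $R(\hat\theta)\ge(1-o(1))\sigma^2$.*

## 5 Efficiency of Asymptotic Variance

Take $\delta=1/\log n$, $\rho_2\le n^{1-c}$ and non-nested sources. Theorems 1 and 2 then identify the worst-case price of polynomial time as $G$. The remaining slack is $n^\varepsilon$ under ordinary one-way functions and polylogarithmic under subexponentially secure ones. For $\rho_1=\dots=\rho_K=\rho$, formula (1) reads as follows.

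| Design | Order of $G$ |
|---|---|
| $K=1$ | $1$ |
| $K=2$, $\omega$ bounded away from zero | $1$ |
| $K=2$, $q=2$, $\omega=0$ | $1+\min(\rho_0,\ \rho/\rho_0)$ |
| $K=2$, $q\ge3$, $\omega=0$ | $\min(\rho_0,\rho)$ |
| $K\ge3$ | $\rho$ |

The third row is not monotone in $\rho_0$. More unlabeled data never increase the attainable risk, but they can lower the bound faster than any polynomial-time estimator can follow.

To see why, put $\pi=P(Y=1\mid X)$. At each covariate value, (5) charges

$$\pi(1-\pi)\{r(X,1)-r(X,0)\}^2+\tau\{\pi r(X,1)+(1-\pi)r(X,0)\}^2.$$

When $\tau$ is of order one, this is comparable to separate charges on $r(X,0)$ and $r(X,1)$. When $\tau\le1/\rho$, only their difference matters. In between, a record can constrain $r(X,0)$, or $r(X,1)$, or the difference, according to its value of $\pi$. These three quantities obey one linear relation, which is enough to encode equations in three unknowns. With three classes, the three pairwise differences play the same role even when $\tau=0$.

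Overlap limits this effect. For $K=2$ we have $G\le1+\omega^{-1/2}$ for a binary response, and $G\le1+\omega^{-1}$ otherwise.

## 6 Logistic Regression Example

**Corollary 1.** *Suppose that injective one-way functions secure against polynomial-size circuits exist, and fix $\varepsilon\in(0,1/4)$. Let $q=K=2$, with non-nested sources, $\rho_0=\lceil n^{1/4}\rceil$ and $\rho_1=\rho_2=\rho_0^2$. There are a polynomial-time feature $A(X)$ and a one-parameter family of laws, through a model $P$ satisfying Condition 1, such that:*

- *the logistic regression of $Y$ on $A$ is correctly specified throughout the family;*
- *the efficiency bound for its slope at $P$ is $O(n^{-1/4+\varepsilon})$ times the LC-only asymptotic variance;*
- *for every polynomial-time estimator of the slope, $n$ times the largest mean squared error over the family is at least $1-o(1)$ times that LC-only variance.*

## 7 Discussion

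The lower bounds are worst-case statements and say nothing about a typical data set. The upper bounds treat $P$ as given, for example as trained on separate data. Unbiasedness holds for any $P$, but the variance guarantee needs $P$ to be accurate. The exponent of the running time in the second part of Theorem 1 grows with $G$ and $1/\varepsilon$, and we have not tried to make the algorithm practical. We do not determine the price for nested $\mathcal{LM}$ patterns or under distributional shift.

# Appendix

## A Proofs of Lemmas 1 and 2

Under Condition 1, computable functions are closed under sums, products and conditional expectations given any set of variables. They are also closed under reciprocals when bounded below by $n^{-O(1)}$. In particular, $\bar\psi$ is computable and $\mathcal M$ preserves computability. We clip every evaluation at its polynomial bound, including on inputs outside the support.

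**Proof of Lemma 1.** The same randomized map $\hat\varphi_j$ is applied to $O_j$ in $\mathcal{LC}$ and in sample $j$. The two means cancel under every $P^*$, so (3) is unbiased.

Suppose first that the evaluations are exact. When $dP^*/dP\le1+\delta$, each variance under $P^*$ is at most $1+\delta$ times the corresponding second moment under $P$. Hence $R\le(1+\delta)\mathcal L(\bar\psi,\varphi)$, which proves the last claim.

Evaluations with mean squared error $n^{-k}$ change $\sqrt R$ by at most $2(K+1)n^{(1-k)/2}$. Since $V\ge\sigma^2/(1+\sum_{j=0}^K\rho_j)\ge n^{-O(1)}$, this is $o(\sqrt V)$ for a large fixed $k$. ∎

**Proof of Lemma 2.** The length of the walk has a geometric tail on a polynomial scale. Its mean output $z_\nu$ is therefore polynomially bounded, and it is computed by averaging polynomially many truncated walks. Conditioning on the first call gives

$$z_\nu=\sum_{e\ni\nu}\frac{c_e}{m_\nu}\Big(\beta_e-\sum_{\nu'\in e\setminus\{\nu\}}z_{\nu'}\Big)+\Big(1-\sum_{e\ni\nu}\frac{c_e}{m_\nu}\Big)z_\nu.$$

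These are the normal equations of the convex problem (4). ∎

## B Proof of Lemma 3

We use two general facts. First, let $\mathcal M'$ and $V'$ correspond to sample ratios $0\le\rho_j'\le\rho_j$. Since $\Pi_j\preceq I$, we have $\mathcal M\preceq\Lambda_0\mathcal M'$, and hence

$$V'(\psi)\le\Lambda_0V(\psi),\qquad\Lambda_0=\max\Big\{1+\sum_{j:\rho_j'=0}\rho_j,\ \max_{j:\rho_j'>0}\frac{\rho_j}{\rho_j'}\Big\}.\tag{6}$$

Second, each surrogate is a quadratic form in $(\psi,\varphi)$ that is strictly convex in the control functions it uses. Its minimizer $\varphi[\psi]$ is thus linear in $\psi$. We scale the surrogate so that it dominates $\mathcal L$, and write its minimum as $\langle\psi,\mathcal N\psi\rangle$. Then $\mathcal N\psi$ is half its $L^2(P)$ gradient in $\psi$ at the minimizer. It remains to bound $\Lambda$ and to check computability.

**Surrogate A.** Let $i,j$ index the two largest samples. For $K\ge2$, the third largest ratio is at most $\rho_3+\min(\rho_0,\rho_2)$. By (6),

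$$\Lambda\le C\{\rho_3+\min(\rho_0,\rho_2)\},\tag{7}$$

and $\Lambda=1$ when $K=1$.

The unknowns are the values of $\varphi_i$ and $\varphi_j$. Each record gives a term with two unknowns, and the penalties give terms with one. At $\varphi_i(o)$, take $m=(1+1/\rho_i)P(O_i=o)$. The routine returns the penalty term with probability $1/(1+\rho_i)$, and otherwise imputes a record given $O_i=o$. The same is done for $j$. Lemma 2 applies, and $\mathcal N\psi=\psi-\varphi_i-\varphi_j$.

**Surrogate B.** Since $\tau\|\varphi_2\|^2\le\|\varphi_2\|^2/\rho_2'$, we have $\mathcal L'\le3\mathcal Q_B$ and $\mathcal Q_B\le3\mathcal L'$. Using $3\mathcal Q_B$ and (6),

$$\Lambda\le C(\rho_3+\rho_2/\rho_0).\tag{8}$$

Put $\pi_j=P(Y=1\mid X^j)$, $w=\pi(1-\pi)$, $w_j=\pi_j(1-\pi_j)$ and $\rho_1'=\rho_1$. Write

$$\varphi_j=c_j(X^j)+b_j(X^j)(Y-\pi_j),\qquad\Pi_1\psi=\bar c(X^1)+\bar a(X^1)(Y-\pi_1),$$

and let $a=\psi(X,1)-\psi(X,0)$. Here $\bar c=\mathbb E[\psi\mid X^1]$, and on $\{w_1>0\}$ the function $\bar a$ is the difference of the two values of $\Pi_1\psi$. Both are computable.

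By orthogonality, $\mathcal Q_B$ separates. The part involving the $c_j$ is minimized by $c_1=\tau\rho_1\bar c/(1+\tau\rho_1)$ and $c_2=0$. The part involving the $b_j$ is

$$(1-\tau)\mathbb E[w(a-b_1-b_2)^2]+\tau\mathbb E[w_1(\bar a-b_1)^2]+\sum_{j=1,2}\mathbb E[w_jb_j^2]/\rho_j'.$$

This has the form (4), with unknowns $b_j(x^j)$ for $w_j(x^j)>0$. Note that $w>0$ implies $w_1,w_2>0$.

Given $x^j$, choose a uniform label $y$, draw $X$ given $(x^j,y)$, and draw $Y'$ given $X$. The probability that $X=x$ and $Y'\ne y$ is

$$\frac12P(x\mid x^j)\,w(x)\Big(\frac1{\pi_j}+\frac1{1-\pi_j}\Big)=\frac{P(x)w(x)}{2P(x^j)w_j(x^j)}.$$

Take $m=4P(x^j)w_j(x^j)$. The routine performs this trial with probability $(1-\tau)/2$, and returns the term of $X$ if $Y'\ne y$. It returns the $\bar a$ term with probability $\tau/4$ if $j=1$, and the penalty term with probability $1/(4\rho_j')$.

Lemma 2 shows that $b_j$ is computable where $w_j>0$. Elsewhere $Y-\pi_j=0$, so any bounded output will do. Thus $\varphi_0,\varphi_1,\varphi_2$ are computable, and so is $\mathcal N\psi=3\{(1-\tau)(r-\Pi_0r)+\tau(\psi-\varphi_1)\}$.

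**Surrogate C.** Here $\omega>1/\rho_2\ge n^{-O(1)}$. With $s^2=\operatorname{Var}(r\mid X)$, (5) reads $\mathcal L'=\mathbb Es^2+\tau\|\Pi_0r\|^2+\mathrm{pen}$. From $r=r(X,0)+\sum_{y\ge1}\Delta_y1_{Y=y}$ we get

$$s^2\le(q-1)\sum_{y\ge1}\mu_y(1-\mu_y)\Delta_y^2,\qquad(\Pi_0r)^2\le2r(X,0)^2+2\sum_{y\ge1}\Delta_y^2.$$

Hence $\mathcal L'\le q\mathcal Q_C$. In the other direction, $s^2\ge\omega\sum_y\{r(X,y)-\Pi_0r\}^2$ gives

$$\Delta_y^2\le2s^2/\omega,\qquad r(X,0)^2\le2(\Pi_0r)^2+2s^2/\omega.$$

The sum $\sum_{y\ge1}\mu_y(1-\mu_y)\Delta_y^2$ equals $s^2$ when $q=2$, and is always at most $2s^2/\omega$. So $\mathcal Q_C\le C(1+\tau/\omega)\mathcal L'$ for $q=2$, and $\mathcal Q_C\le(C/\omega)\mathcal L'$ in general. Using $q\mathcal Q_C$ and (6),

$$\Lambda\le C\Big(\rho_3+\frac{\rho_3}{\omega\rho_0}\Big)\quad(q=2),\qquad\Lambda\le\frac{C\rho_3}{\omega}\quad(q\ge3).\tag{9}$$

Take as unknowns $c_j=\varphi_j(x^j,0)$ and $b_{j,y}=\varphi_j(x^j,y)-c_j$. Then $\Delta_y$ involves only $b_{1,y}+b_{2,y}$, and $r(X,0)$ involves only $c_1+c_2$. The penalty consists of the terms $P(x^j,y)(c_j+b_{j,y})^2/\rho_j$ for $y\ge1$ and $P(x^j,0)c_j^2/\rho_j$. So $\mathcal Q_C$ has the form (4).

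Take $m=3P(x^j)$. The routine draws $(X,Y')$ given $x^j$ and a second label $Y''$ given $X$. It then selects one of three branches uniformly.

1. At $b_{j,y}$, return the $\Delta_y$ term of $X$ if $Y'=y\ne Y''$. At $c_j$, return nothing.
2. With probability $\tau$, return the term of $X$ that contains the current unknown.
3. With probability $1/\rho_j$, return the penalty term of $(x^j,Y')$ if it contains the current unknown.

The walk stops within two calls with probability at least $(\omega/3\rho_1)^2$, so Lemma 2 applies. The function $\mathcal N\psi$ is a fixed polynomial in $\tau$, $r(X,0)$, the $\Delta_y$, the $\mu_y^{\pm1}$ and the indicators $1_{Y=y}$. It is therefore computable.

The smallest applicable bound among (7), (8) and (9) is at most $CG$. ∎

## C Proof of Theorem 1

The first claim follows from Lemmas 1 and 3.

For the second, Lemma 3 and (2) give $\mathcal M^{-1}\preceq\mathcal N\preceq\Lambda\mathcal M^{-1}$. Define

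$$\psi_0=\bar\psi,\qquad\psi_{i+1}=\psi_i-\Lambda^{-1}\mathcal M\mathcal N\psi_i,\qquad h=\Lambda^{-1}\sum_{i<k}\mathcal N\psi_i,$$

so that $\bar\psi=\mathcal Mh+\psi_k$. The operator $I-\Lambda^{-1}\mathcal M\mathcal N$ is self-adjoint for the inner product $\langle\cdot,\mathcal M^{-1}\cdot\rangle$, with spectrum in $[0,1-1/\Lambda]$. Therefore $V(\psi_k)\le(1-1/\Lambda)^{2k}V$ and $V(\mathcal Mh)\le V$.

Take $\varphi_j=\rho_j\Pi_jh+\varphi_j[\psi_k]$. The first summands are the optimal control functions for $\mathcal Mh$. Since $\sqrt{\mathcal L}$ is a seminorm in $(\psi,\varphi)$,

$$\sqrt{\mathcal L(\bar\psi,\varphi)}\le\sqrt{V(\mathcal Mh)}+\sqrt{\Lambda V(\psi_k)}\le\big\{1+\sqrt\Lambda\,(1-1/\Lambda)^k\big\}\sqrt V.$$

If $G$ is bounded, a fixed $k$ gives $\mathcal L\le(1+\varepsilon/2)V$. A fixed number of compositions preserves computability, and Lemma 1 finishes the proof. ∎

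## D Proof of Lemma 4

**Step 1: a function with small fibers.** We construct a polynomial-time $F:\{0,1\}^d\to\{0,1\}^d$ and a set $\Omega$ of density $\kappa\ge1/(d+1)$ with two properties:

- $F$ is at most $d^2$-to-one on $\Omega$;
- $\Pr\{v\in\Omega,\ \mathcal I(F(v))=v\}$ is negligible for every polynomial-time $\mathcal I$.

Choose $k\in\{0,\dots,d\}$ to maximize the size of $\Omega=\{v:2^k\le|\Phi^{-1}(\Phi(v))|<2^{k+1}\}$. Then $\kappa\ge1/(d+1)$, with $\kappa=1$ for injective $\Phi$, and $|\Phi(\Omega)|\le2^{d-k}$.

Put $F(v)=(f_1(\Phi(v)),f_2(v))$. Here $f_1$ and $f_2$ have $d-k$ and $k$ output bits and are drawn from $d$-wise independent families, such as truncated random polynomials over binary fields. The probability that $f_1$ is constant on some $d$ points of $\Phi(\Omega)$ is at most $2^d/d!$. The probability that $f_2$ is constant on some $d$ points of one fiber of $\Phi$ in $\Omega$ is at most $4^d/d!$. For large $d$ we can fix $f_1,f_2$ avoiding both events. This gives the first property.

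Given $\mathcal I$, invert $\Phi$ at $y$ by running $\mathcal I(f_1(y),\zeta)$ with uniform $\zeta\in\{0,1\}^k$. Each $y\in\Phi(\Omega)$ has probability at least $2^{k-d}$, and each $\zeta$ has probability $2^{-k}$. The success probability is thus at least $2^{-d}\sum_{v\in\Omega}\Pr\{\mathcal I(F(v))=v\}$. Condition 3 gives the second property.

**Step 2: partial Fourier transforms.** In this appendix, inner products on $\{0,1\}^D$ use the uniform law. Define the self-adjoint involutions

$$T_ig(x)=2^{-1/2}\{g(x^{i\to0})+(-1)^{x_i}g(x^{i\to1})\},$$

where $x^{i\to b}$ is $x$ with bit $i$ set to $b$. For $x=(v,u)\in\{0,1\}^d\times\{0,1\}^d$ and signs $\chi(v)$, put

$$\beta(v,u)=\chi(v)(-1)^{u\cdot F(v)},\qquad y_0=1_\Omega(v)\,\beta,\qquad y_i=T_iy_{i-1}.$$

Then $\|y_i\|^2=\langle y_0,\beta\rangle=\kappa$.

Each $y_i(x)$ is a linear combination of the signs $\chi(v)$. For $i\le d$, it has at most $2^i$ coefficients, each of size $2^{-i/2}$. For $i=d+l$, the coefficients have size $2^{(l-d)/2}$ and are indexed by those $v\in\Omega$ for which $l$ bits of $F(v)$ take prescribed values. There are at most $d^22^{d-l}$ such $v$. In both cases the squared coefficients sum to at most $d^2$.

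Draw $\chi$ from a $2D$-wise independent polynomial-time family. Khintchine's inequality bounds the $2D$-th moment of $y_i(x)$ by $(2Dd^2)^D$. By Markov's inequality, $|y_i(x)|>2d\sqrt{2D}$ has probability at most $4^{-D}$. Since $(D+1)2^D4^{-D}<1$, we can fix $\chi$ so that

$$|y_i(x)|\le2d\sqrt{2D}\quad\text{for all }i,x.\tag{10}$$

**Step 3: the last transform is unpredictable.** We have $y_D(b,a)=\sum_{v\in\Omega:F(v)=a}\chi(v)(-1)^{b\cdot v}$. For any function $g$, it follows that

$$\langle y_D,g\rangle=2^{-d}\sum_{v\in\Omega}\chi(v)\,\hat g_{F(v)}(v),\qquad\hat g_a(v)=2^{-d}\sum_bg(b,a)(-1)^{b\cdot v}.$$

We claim that this is negligible for every polynomial-time $g$ with $|g|\le1$. By randomized rounding, we may take $g$ deterministic with values $\pm1$. Suppose that $|\langle y_D,g\rangle|\ge2\epsilon$, where $\epsilon$ is inverse polynomial, for infinitely many $n$. Then a fraction at least $\epsilon$ of all $v$ lie in $\Omega$ and satisfy $|\hat g_{F(v)}(v)|\ge\epsilon$.

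The Goldreich–Levin theorem [19] gives an algorithm with the following guarantee. Given query access to a $\pm1$ function on $\{0,1\}^d$, it runs in time polynomial in $d/\epsilon$ and outputs a list. With probability at least $1/2$, the list contains every frequency whose Fourier coefficient has absolute value at least $\epsilon$.

Apply it to $g(\cdot,F(v))$ and output a random member of the list. This recovers $v\in\Omega$ with inverse polynomial probability, which contradicts Step 1.

**Step 4: a system in three colors.** Introduce unknown arrays $z_0,\dots,z_D$ on $\{0,1\}^D$. For each $e=(i,x)$ define the linear form

$$L_e(z)=\begin{cases}z_0(x),&i=0,\\ z_i(x)-\sqrt2\,T_iz_{i-1}(x),&i\text{ odd},\\ \sqrt2\,T_iz_i(x)-z_{i-1}(x),&i\ge2\text{ even}.\end{cases}$$

All its coefficients are $\pm1$. Set $\beta_e=\beta(x)$ for $i=0$, and $\beta_e=0$ otherwise. The system $L_e(z)=\beta_e$ is solved by $z_i^*=T_i\cdots T_1\beta$ for even $i$ and $z_i^*=\sqrt2\,T_i\cdots T_1\beta$ for odd $i$.

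Give the unknown $z_i(x)$ color 3 if $i$ is odd. If $i$ is even, give it color 1 or 2 according to the parity of the bits of $x$. Each form contains at most one unknown of each color.

Draw $e=(i,x)$ with $x$ uniform, $\Pr(i=0)=\alpha$, and the other $D$ layers equally likely. Define $\eta(0,x)=y_0(x)$ and, for odd $i$,

$$\eta(i,x)=\eta(i+1,x)=\frac{\alpha D}{\sqrt2(1-\alpha)}\,y_i(x).$$

For odd $i$, layers $i$ and $i+1$ together contribute

$$\alpha\langle y_i,T_{i+1}z_{i+1}-T_iz_{i-1}\rangle=\alpha\langle y_{i+1},z_{i+1}\rangle-\alpha\langle y_{i-1},z_{i-1}\rangle$$

to $\mathbb E[\eta(e)L_e(z)]$. Layer 0 contributes $\alpha\langle y_0,z_0\rangle$. The sum telescopes to

$$\mathbb E[\eta(e)L_e(z)]=\alpha\langle y_D,z_D\rangle\quad\text{for every }z.\tag{11}$$

**Step 5: the three views.** Let $s$ be an independent uniform sign. If $L_e$ contains an unknown $\nu$ of color $k$ with coefficient $c_\nu$, set $U_k=(\nu,sc_\nu)$ and $Z_k=sc_\nu z_\nu^*$. Otherwise let $U_k$ be a null symbol and $Z_k=0$. Put $B=s\beta_e$ and $H=s\eta(e)$. The pair $(e,s)$ can be read off from $U$.

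For (a), condition on $i$, $s$, the parity of $x$ and, if $i\ge1$, the bit $x_i$. Then $x$ is uniform on an affine subspace, and $U$ is an affine function of $x$. The claims about $B$ are immediate.

Part (b) follows from $L_e(z^*)=\beta_e$, since $\|z_i^*\|^2$ equals 1 for even $i$ and 2 for odd $i$.

For (c), reversing $s$ gives the symmetry, and (10) gives $|H|\le1$. Also $\mathbb E[HB]=\alpha\langle y_0,\beta\rangle=\kappa\alpha$, and

$$\mathbb EH^2=\kappa\alpha\Big\{1+\frac{\alpha D^2}{2(1-\alpha)}\Big\}\le(1+1/D)\kappa\alpha.$$

For (d), given $g$, put $z_\nu=\{g(\nu,1)-g(\nu,-1)\}/2$ for $\nu$ of color $k$, and $z_\nu=0$ otherwise. Averaging over $s$ and using (11) gives $\mathbb E[Hg(U_k)]=\alpha\langle y_D,z_D\rangle$. This is negligible by Step 3. ∎

## E Proofs of Theorem 2 and Corollary 1

**Step 1: invisible perturbations.** Suppose that $\mathbb Eh=0$, $|h|\le2$, and $h$ is invisible from each of $O_1,\dots,O_K$. We show that every polynomial-time estimator satisfies

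$$R(\hat\theta)\ge\frac{\langle h,\psi\rangle^2}{(\|h\|^2+\rho_0\|\Pi_0h\|^2)/(1-\delta)+40/(n\delta^2)}-\text{negligible}.\tag{12}$$

Clip $\hat\theta$ to $[-1,1]$, and consider $dP_\lambda=(1+\lambda h)\,dP$ for $|\lambda|\le\delta/2$. Replace the $\mathcal{LM}$ records, one at a time, by draws from $P$. One replacement changes the mean squared error by $\lambda\mathbb E[hg(O_j)]$, where $g(o)$ is the mean squared error when that record equals $o$. After fixing the other records and the coins, we see that $g$ is a mixture of polynomial-size circuits bounded by 4. The total change is therefore negligible, uniformly in $\lambda$.

After these replacements, only $\mathcal{LC}$ and $\mathcal{UC}$ depend on $\lambda$. Their Fisher information is at most $n(\|h\|^2+\rho_0\|\Pi_0h\|^2)/(1-\delta)$, and $d\theta/d\lambda=\langle h,\psi\rangle$. The van Trees inequality [21] bounds the Bayes risk below by $(d\theta/d\lambda)^2$ divided by the sum of the mean Fisher information and the information of the prior. The squared cosine prior on $[-\delta/2,\delta/2]$ has information less than $40/\delta^2$. This proves (12).

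**Step 2: placing variables in the blocks.** Each construction below specifies $Y$ and bit strings $S_j$ for $j\le\min(K,3)$. Split $S_j$ into $|\Gamma_j|$ uniformly random shares whose sum modulo 2 is $S_j$, and put one share in each block of $\Gamma_j$.

Every other $\mathcal{LM}$ source misses a share of $S_j$, so the shares it sees are independent noise. Hence, given all the strings and $Y$, the observation $O_j$ can be generated in polynomial time from $(S_j,Y)$, or from $Y$ alone if $j>3$. Also $X^j$ determines $S_j$, and $X$ is equivalent to the strings together with independent noise.

By Lemma 4(a), the resulting law $P$ is a mixture of $O(d)$ uniform laws on affine subspaces. Gaussian elimination computes the mixture weights given any set of bits and samples the remaining bits. This verifies the sampling requirement in Condition 1.

We shall take $\psi=B\xi$ and $h=H\ell$, where $(\xi,\ell)$ is independent of $U$ and $\mathbb E\xi^2=\mathbb E[\xi\ell]=t$. Then $\mathbb Eh=0$ and

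$$\sigma^2=\alpha t,\qquad\langle h,\psi\rangle=\kappa\sigma^2.\tag{13}$$

**Step 3: the case $\rho_3\ge G/2$.** Since $G>2$, we have $K\ge3$. Let $S_k=U_k$, let $Y$ be uniform and independent of $U$, and put $\xi=\ell=1_{Y=1}-1_{Y=0}$. Then $t=2/q$, Condition 2 holds, and $\Pi_0\psi=\Pi_0h=0$.

By Lemma 4(d), $h$ is invisible from every $\mathcal{LM}$ source. By Lemma 4(c), $\|h\|^2\le(1+1/D)\kappa\sigma^2$. The functions $\varphi_k=Z_k\xi$ sum to $\psi$, so $V\le6t/\rho_3\le Cd^3\sigma^2/G$.

**Step 4: the case $\rho_3<G/2$.** Now the minimum in the definition of $G$ exceeds $G/2>1$. Hence $K\ge2$, and $\rho_0\le\rho_2$ if $q=2$. Put $\omega'=q\omega\le1/4$. Let $t=1/(D\rho_0)$ if $q=2$, and $t=1/D$ otherwise.

Let $(J,Y)$ be independent of $U$, where $J$ takes the values $1,2,3$ with probabilities $\frac{1-t}2,\frac{1-t}2,t$. We specify the law of $Y$ given $J$ and a table $\Sigma$, with rows indexed by $J$ and columns by $Y$. For $q=2$ they are

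$$\begin{pmatrix}1-\omega'&\omega'\\ \omega'&1-\omega'\\ \frac12&\frac12\end{pmatrix},\qquad\Sigma=\begin{pmatrix}1&0\\0&-1\\-1&1\end{pmatrix}.$$

For $q=3$ they are

$$\begin{pmatrix}\frac12&\omega'&\frac12-\omega'\\ \omega'&\frac12&\frac12-\omega'\\ \frac12-\omega'&\frac12&\omega'\end{pmatrix},\qquad\Sigma=\begin{pmatrix}1&0&-1\\0&-1&1\\-1&1&0\end{pmatrix}.$$

For $q>3$, split the last class uniformly at random into $q-2$ classes, and treat them as one class in the formulas below. Condition 2 holds in every case.

Set $S_1=U$ and $S_2=(J,U_J)$. If $K\ge3$, set $S_3=(J,U_2)$ when $J=1$, and $S_3=(J,U_1)$ otherwise. Define

$$\xi=1_{J=3}(2\cdot1_{Y=1}-1),\qquad\ell(k,y)=\frac{t\,\Sigma_{ky}}{2P(J=k,Y=y)},$$

with $\ell=0$ where $\Sigma$ vanishes. Then (13) holds and $\Pi_0\psi=0$.

*The bound is small.* Put

$$\begin{aligned}
\varphi_0&=(Z_1-Z_2)1_{J=3},\\
\varphi_1&=-2Z_11_{Y=0}+2Z_21_{Y=1},\\
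\varphi_2&=2Z_11_{J=1,Y=0}-2Z_21_{J=2,Y=1}+Z_3\xi,\\
\varphi_3&=-2Z_21_{J=1,Y=1}+2Z_11_{J=2,Y=0}-2Z_11_{J=3,Y=2}.
\end{aligned}$$

Checking each pair $(J,Y)$ with $B=Z_1+Z_2+Z_3$ shows that these four functions sum to $\psi$. Each $\varphi_j$ with $j\le K$ is a function of $O_j$. If $K=2$, we leave $\varphi_3$ as the residual in (2), which agrees with the convention $\rho_3=1$. Their squared norms are $O(t)$, $O(1)$, $O(1)$ and $O(\omega)$, respectively. Therefore

$$\frac V{\sigma^2}\le\frac C{\alpha t}\Big(\frac t{\rho_0}+\frac1{\rho_2}+\frac\omega{\rho_3}\Big)\le CD^3\Big(\frac1{\rho_0}+\frac1{t\bar\rho}\Big)\le\frac{Cd^4}G.$$

*The perturbation is invisible.* The columns of $\Sigma$ sum to zero, so $\mathbb E[\ell\mid Y]=0$ and $\Pi_1h=0$. Given $(J,Y)$, every other $\mathcal{LM}$ source sees at most one $U_k$. Lemma 4(d) shows that $h$ is invisible from these sources.

*The remaining information is small.* Every cell with $\Sigma\ne0$ has conditional probability at least $1/4$. Thus $|\ell|\le2$ on $\{J=3\}$ and $|\ell|\le8t$ elsewhere. Moreover $\mathbb E[\ell^21_{J=3}]\le c_qt$, where $c_2=1$ and $c_q=3/2$ for $q\ge3$.

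For $q\ge3$ the rows of $\Sigma$ sum to zero, so $\Pi_0h=0$. For $q=2$,

$$\rho_0\|\Pi_0h\|^2=\frac{\rho_0t^2}{1-t}\,\mathbb EH^2\le\frac{2t}D\,\mathbb EH^2.$$

**Step 5: conclusion.** In both cases, $|h|\le2$ for large $n$, and

$$\|h\|^2+\rho_0\|\Pi_0h\|^2\le(c_q+o(1))\kappa\sigma^2.$$

Also $\kappa\sigma^2\ge c/(d^5\rho_2)$. This completes the verification of Condition 1 and gives $1/(n\delta^2)=o(\kappa\sigma^2)$. By (12) and (13),

$$R(\hat\theta)\ge(1/c_q-o(1))\,\kappa\sigma^2.$$

Since $\kappa\ge1/(d+1)$, with $\kappa=1$ for injective $\Phi$, Theorem 2 follows. ∎

**Proof of Corollary 1.** Use Step 4 with $\omega=0$, $d=\lceil n^{\varepsilon/4}\rceil$ and $\delta=1/\log n$. Then $G=1+\rho_0$ and $\kappa=1$. Put $A=B1_{J=3}$, so that $\psi=A(2Y-1)$ and $\mathbb EA^2=\sigma^2$.

Under $P$, the label is a fair coin given $A$. Lemma 4(c) gives $\mathbb E[H\mid B]=B$, and hence $\mathbb E[h\mid A,Y]=A(2Y-1)$. It follows that

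$$P_\lambda(Y=1\mid A)=\frac{1+\lambda A}2=\operatorname{expit}(\gamma A),\qquad\gamma=2\operatorname{artanh}\lambda,\qquad\theta=\sigma^2\tanh(\gamma/2).$$

At $P$, the full-data influence function of the slope is $2\psi/\sigma^2$. Its LC-only variance is $4/\sigma^2$, and its efficiency bound is $4V/\sigma^4$. Their ratio is $V/\sigma^2=O(n^{-1/4+\varepsilon})$.

An estimator $\hat\gamma$ yields $\hat\theta=\sigma^2\tanh(\hat\gamma/2)$, with $|\hat\theta-\theta|\le\sigma^2|\hat\gamma-\gamma|/2$. The bound (12) was proved within the family $P_\lambda$. Therefore $\sup_\lambda n\,\mathbb E_{P_\lambda}(\hat\gamma-\gamma)^2\ge(1-o(1))\,4/\sigma^2$. ∎
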